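# Zero Duality Gap for Power Spectrum Optimization under Concave Perturbation: A One-Sided Averaging Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual methods for multi-carrier MIMO networks rest on the concave perturbation theorem, as formulated by Liu and Hou: a possibly non-convex maximization problem has no duality gap if its perturbation function is concave and finite near the origin. We give a short, self-contained proof. We average the perturbation function over a small cube in the positive orthant and use the gradient of the average as the multiplier. The theorem then follows from one chain of inequalities. No separation theorem, nearest point, or induction on the dimension is needed. For a feasible problem whose concave perturbation function is allowed to take the value $-\infty$, the same chain determines the gap exactly.

We add short proofs of two companion results. The continuous-spectrum problem with square-integrable channels satisfies the concavity hypothesis. With i.i.d. channel observations, a per-carrier power cap, exactly solved subproblems and the usual step sizes, the online dual algorithm converges with probability one to the dual optimum, provided that this optimum is unique and lies in the projection box.

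# 1 Introduction

## 1.1 Motivation

In a multi-carrier MIMO ad hoc network, interference makes the weighted sum rate a non-concave function of the transmit covariances. Pricing the power constraints splits the problem into one subproblem per carrier, but this is exact only if the duality gap vanishes. The main theorem of Liu and Hou [10, Theorem 1] guarantees a zero gap when the optimal value is a concave function $\theta$ of the resource budgets.

Their proof quotes the existence of a non-vertical hyperplane supporting the hypograph of $\theta$, and then verifies the saddle point conditions. The verification can be cut to a few lines. However, the quoted fact carries the whole difficulty, since the slope of that hyperplane is the required multiplier. Our goal is a proof that remains short when the construction of the multiplier is included.

## 1.2 Summary of Main Results

If $\theta$ were differentiable, its gradient at the origin would be the multiplier. We reduce to this case by using the fact that a larger budget never hurts. Averaging $\theta$ over slightly *larger* budgets gives a differentiable concave function that lies *above* $\theta$ and is close to it at the origin. Its tangent plane there is an almost tight dual certificate.

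This proves the theorem whenever $\theta$ is concave and finite near the origin (Theorem 1). That includes the setting of [10], where $\theta$ is finite everywhere. Corollary 2 recovers the saddle point obtained in [10]. It also gives the exact gap for feasible problems in which $\theta$ is concave but may equal $-\infty$ arbitrarily near the origin.

The rest of the paper is independent of this argument's details. Proposition 3 verifies concavity for a continuous spectrum with square-integrable channels, covering Theorems 2 and 3 of [10]. Theorem 4 proves the convergence result [10, Theorem 5] without any martingale convergence theorem or maximal inequality. It assumes i.i.d. observations, capped powers, exact subproblem solutions and, for convergence of the iterates, a unique optimum. We do not treat the duality gap for finitely many carriers, or channel estimation error.

## 1.3 Related Work and Paper Organization

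The duality statements proved here are known, and our contribution is the proof. They belong to classical perturbation duality [13]. Yu and Lui [15] introduced the concavity hypothesis into spectrum optimization as the time-sharing condition, and Terlaky and Zhu [14] pointed out the need for a Slater condition. Luo and Zhang [11] estimated the gap for finitely many carriers.

The standard construction of the multiplier is by a supporting hyperplane [3, 6]. Borwein [4] (see also [5]) avoids separation by taking directional derivatives repeatedly, gaining one direction of linearity each time. Basu, Martin and Ryan [2] obtain Slater's theorem by Fourier–Motzkin elimination. Remark 2 compares these routes with ours.

Smoothing by cube averages goes back to Steklov, and gradients of such averages are studied by Ermoliev, Norkin and Wets [7]. The closest construction we know is that of Lee, Sidford and Vempala [9]. They use gradients averaged over small boxes to approximate subgradients whose existence is taken as known, with an error that grows with the distance from the base point. Here, placing the cube on one side of the origin makes the average a global majorant. We have not found this proof of strong duality in the literature.

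The companion proofs use known ideas. Proposition 3 uses the frequency interleaving of [10, 15]. Theorem 4 combines the usual mean-square estimate with a sequence lemma of Alber, Iusem and Solodov [1], which we prove in place. Geiersbach and Pflug [8] use a stochastic form of that lemma together with the Robbins–Siegmund theorem [12].

Section 2 describes the network model. Section 3 proves the zero duality gap theorem and applies it. Section 4 treats the online algorithm, and Section 5 concludes.

# 2 Network Model and Problem Formulation

Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, $|\cdot|$ applied to a matrix is the determinant, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The proof of Theorem 1 does not use the model below.

There are $K$ links. On one carrier, let $\mathbf H=(\mathbf H_{ki})$ be the channel matrices and $\mathbf Q=(\mathbf Q_1,\dots,\mathbf Q_K)$ the positive semidefinite transmit covariances. Given weights $w_k\ge0$ and gains $\rho_{ki}\ge 0$, the weighted sum rate is

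$$
r(\mathbf Q,\mathbf H)=\sum_{k=1}^K w_k\log_2\left|\mathbf I+\rho_{kk}\mathbf Q_k^{1/2}\mathbf H_{kk}^\dagger\mathbf R_k^{-1}\mathbf H_{kk}\mathbf Q_k^{1/2}\right|,
$$

where $\mathbf R_k=\mathbf I+\sum_{i\ne k}\rho_{ki}\mathbf H_{ki}\mathbf Q_i\mathbf H_{ki}^\dagger$. The power vector is $\mathbf p(\mathbf Q)=(\operatorname{Tr}\mathbf Q_1,\dots,\operatorname{Tr}\mathbf Q_K)^T$. For a constant $\kappa$ and all $c\in[0,1]$,

$$
0\le r(\mathbf Q,\mathbf H)\le\kappa\left(\|\mathbf H\|^2+\mathbf 1^T\mathbf p(\mathbf Q)\right),\qquad r(c\mathbf Q,\mathbf H)\ge c\,r(\mathbf Q,\mathbf H). \tag{1}
$$

The upper bound follows from $\mathbf R_k\succeq\mathbf I$ and $\ln(1+ab)\le a+b$ for $a,b\ge0$. The last inequality holds because scaling down $\mathbf Q$ reduces each $\mathbf R_k$, and $\log(1+c\lambda)\ge c\log(1+\lambda)$ for $\lambda\geq 0$.

In the *continuous-spectrum problem*, the frequency $\nu$ ranges over $[0,1]$. We choose a measurable allocation $\mathbf Q(\nu)$ of finite expected total power, possibly depending on the channel, to

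$$
\text{maximize }\int_0^1\mathbb E\,r(\mathbf Q(\nu),\mathbf H(\nu))\,d\nu\quad\text{subject to }\int_0^1\mathbb E\,\mathbf p(\mathbf Q(\nu))\,d\nu-\mathbf 1\le\mathbf 0. \tag{2}
$$

The problem with $M$ carriers has sums in place of the integrals.

# 3 Zero Duality Gap under the Concave Perturbation Condition

Let $\mathcal X$ be any set, and let $f:\mathcal X\to\mathbb R$ and $\mathbf g:\mathcal X\to\mathbb R^L$ be any functions. Consider

$$
\text{maximize } f(x)\quad\text{subject to }\mathbf g(x)\le\mathbf 0. \tag{3}
$$

The problem in [10] is the case in which $f$ and $\mathbf g$ are sums over carriers. The dual function and the dual optimal value are

$$
\Theta(\mathbf u)=\sup_{x\in\mathcal X}\{f(x)-\mathbf u^T\mathbf g(x)\},\qquad D=\inf_{\mathbf u\ge\mathbf 0}\Theta(\mathbf u).
$$

**Definition 1.** *The perturbation function of (3) is $\theta(\mathbf y)=\sup\{f(x):\mathbf g(x)\le\mathbf y\}$ for $\mathbf y\in\mathbb R^L$, with $\sup\emptyset=-\infty$.*

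As in [10], we assume throughout that (3) is feasible and that $\theta$ never equals $+\infty$. We do not require any supremum to be attained. Write $F=\{\mathbf y:\theta(\mathbf y)>-\infty\}$. Directly from the definitions, $\theta$ is nondecreasing, $f(x)\le\theta(\mathbf g(x))$ for every $x$, and weak duality holds:

$$
\theta(\mathbf y)\le\Theta(\mathbf u)+\mathbf u^T\mathbf y\qquad(\mathbf u\ge\mathbf 0). \tag{4}
$$

**Theorem 1** (Concave Perturbation Condition). *If $\theta$ is concave and finite in a neighborhood of $\mathbf 0$, then $D=\theta(\mathbf 0)$.*

*Proof.* First, $\theta$ is continuous on the interior of $F$. Indeed, suppose $\mathbf y-a\mathbf 1\in F$ and $\|\mathbf h\|_\infty\le t\le a$, where $a>0$. Then $\theta(\mathbf y+\mathbf h)$ lies between the two values $\theta(\mathbf y\pm t\mathbf 1)$. By concavity, both are within $\frac ta[\theta(\mathbf y)-\theta(\mathbf y-a\mathbf 1)]$ of $\theta(\mathbf y)$.

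Fix $\delta>0$, let $C=[\delta,2\delta]^L$, and define the average

$$
\psi(\mathbf y)=\delta^{-L}\int_C\theta(\mathbf y+\mathbf z)\,d\mathbf z
$$

on the open set of those $\mathbf y$ for which $\mathbf y+C$ lies in the interior of $F$. Since $\theta$ is nondecreasing, this set contains $F$, we have $\theta\le\psi$ on $F$, and $\psi(\mathbf 0)\le\theta(2\delta\mathbf 1)$. As an average of concave functions, $\psi$ is concave on $F$.

By the fundamental theorem of calculus, $\delta\,\partial_i\psi(\mathbf y)$ is the mean of $\theta$ over the upper $i$-th face of $\mathbf y+C$ minus its mean over the lower $i$-th face. This difference is continuous in $\mathbf y$ and nonnegative. So $\psi$ is continuously differentiable and $\mathbf u_\delta:=\nabla\psi(\mathbf 0)\ge\mathbf 0$.

A concave function lies below its tangent plane,¹ so for every $x\in\mathcal X$,

$$
f(x)\le\theta(\mathbf g(x))\le\psi(\mathbf g(x))\le\psi(\mathbf 0)+\mathbf u_\delta^T\mathbf g(x)\le\theta(2\delta\mathbf 1)+\mathbf u_\delta^T\mathbf g(x). \tag{5}
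$$

Together with (4), this gives

$$
\theta(\mathbf 0)\le D\le\Theta(\mathbf u_\delta)\le\theta(2\delta\mathbf 1). \tag{6}
$$

Let $\delta\downarrow0$ and use the continuity of $\theta$ at $\mathbf 0$. □

¹ For $\mathbf y\in F$, concavity gives $\psi(\mathbf y)-\psi(\mathbf 0)\le[\psi(t\mathbf y)-\psi(\mathbf 0)]/t$, and the right side tends to $\nabla\psi(\mathbf 0)^T\mathbf y$ as $t\downarrow0$.

Finiteness near $\mathbf 0$ was used only in the last line of the proof. This yields the following complement.

**Corollary 2.** *Let $\theta$ be concave.*

*(a) The dual value is $D=\lim_{\delta\downarrow0}\theta(\delta\mathbf 1)$. Thus the gap is zero if and only if $t\mapsto\theta(t\mathbf 1)$ is right-continuous at $0$.*

*(b) If $\theta$ is finite near $\mathbf 0$, some $\bar{\mathbf u}\ge\mathbf 0$ attains $D$. It forms a saddle point of the Lagrangian with any solution $\bar x$ of (3).*

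*Proof.* (a) The inequality "$\le$" is (6). For "$\ge$", put $\mathbf y=\delta\mathbf 1$ in (4), let $\delta\downarrow0$, and take the infimum over $\mathbf u$.

(b) Choose $\sigma>0$ with $\theta(-\sigma\mathbf 1)$ finite. By (4) and (6), $\sigma\mathbf 1^T\mathbf u_\delta\le\theta(2\delta\mathbf 1)-\theta(-\sigma\mathbf 1)$, so $\mathbf u_\delta$ has a limit point $\bar{\mathbf u}\geq\mathbf 0$ as $\delta\downarrow0$. Passing to the limit in (5) gives $\Theta(\bar{\mathbf u})\le\theta(\mathbf 0)=D$. If $\bar x$ solves (3), then for all $x$ and all $\mathbf u\ge\mathbf 0$,

$$
f(x)-\bar{\mathbf u}^T\mathbf g(x)\le f(\bar x)\le f(\bar x)-\mathbf u^T\mathbf g(\bar x).
$$

Taking $x=\bar x$ and $\mathbf u=\bar{\mathbf u}$ shows that the middle term is the Lagrangian at $(\bar x,\bar{\mathbf u})$. □

**Remark 1.** Finiteness near $\mathbf 0$ is equivalent to Slater's condition. It is automatic in [10], where $\theta$ is defined as a maximum for every $\mathbf y$. It cannot simply be dropped if the value $-\infty$ is allowed. Take $\mathcal X=[0,1]$, $g(x)=x$, $f(0)=0$, and $f(x)=1$ for $x>0$. Then $\theta$ is concave, $\theta(0)=0$, and $D=1$. Corollary 2(a) identifies every case in which the conclusion survives.

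**Remark 2.** Written out in full, the supporting hyperplane proof projects exterior points onto the closed hypograph and derives a separating inequality for each. It then extracts a convergent subsequence of unit normals, excludes a vertical limit, and checks the sign of the multiplier. The proofs in [2, 4] instead work through the dimensions one at a time, carrying an auxiliary inequality system or sublinear function. In the proof of Theorem 1, one integral replaces these steps. The multiplier is given by a formula, is visibly nonnegative, and has the explicit error bound (6).

As an illustration, let $\mathcal X=\mathbb R$, $f(x)=x$ and $\mathbf g(x)=(x,x)^T$, so that $\theta(\mathbf y)=\min(y_1,y_2)$. The right partial derivatives of $\theta$ at the origin are both zero, and $\Theta(\mathbf 0)=+\infty$. Averaging gives the optimal multiplier $\mathbf u_\delta=(\frac12,\frac12)^T$ for every $\delta$.

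We now check the hypothesis for the network problem.

**Proposition 3.** *If $\mathbf H(\nu)$ is jointly measurable in frequency and randomness, and $\int_0^1\mathbb E\|\mathbf H(\nu)\|^2d\nu<\infty$, then (2) has a concave perturbation function and zero duality gap.*

*Proof.* By (1), $\theta<+\infty$. The zero allocation shows that $\theta$ is finite near $\mathbf 0$. By Theorem 1, it remains to prove concavity.

Let $\mathbf Q^0$ and $\mathbf Q^1$ be feasible for the perturbations $\mathbf y^0$ and $\mathbf y^1$, and let $0<\mu<1$. Cut $[0,1]$ into $n$ equal subbands, and let $A_n$ consist of the first fraction $\mu$ of each. Then $\int_{A_n}h\to\mu\int_0^1h$ for every integrable $h$ (Fejér's lemma). This holds for continuous $h$ by uniform continuity, and in general by approximation in $L^1$.

Use $\mathbf Q^1$ on $A_n$ and $\mathbf Q^0$ elsewhere. As $n\to\infty$, the rate of this allocation tends to $\mu f(\mathbf Q^1)+(1-\mu)f(\mathbf Q^0)$. Its power vector $\mathbf P_n$ tends to the corresponding mixture $\mathbf P$, which satisfies $\mathbf P\le\mathbf 1+\mu\mathbf y^1+(1-\mu)\mathbf y^0$.

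If a component of $\mathbf P$ vanishes, so does that component of every $\mathbf P_n$. Hence there are $c_n\in[0,1]$ with $c_n\to1$ and $c_n\mathbf P_n\le\mathbf P$. Scaling the allocation by $c_n$ makes it feasible and, by (1), retains at least a fraction $c_n$ of its rate. Therefore

$$
\theta(\mu\mathbf y^1+(1-\mu)\mathbf y^0)\ge\mu f(\mathbf Q^1)+(1-\mu)f(\mathbf Q^0).
$$

Take the supremum over $\mathbf Q^0$ and $\mathbf Q^1$. □

# 4 Convergence of the Online Algorithm

Consider $M$ carriers with $\mathbb E\|\mathbf H^{(m)}\|^2<\infty$. Let $\mathcal Q$ be the compact set of covariance tuples satisfying the cap $\operatorname{Tr}\mathbf Q_k\le1$ stated in [10, Section 2]. Without a cap, the subproblems can be unbounded at zero price. The dual function is

$$
\Theta(\mathbf u)=\mathbb E\left[\mathbf u^T\mathbf 1+\sum_{m=1}^M\max_{\mathbf Q\in\mathcal Q}\left\{r(\mathbf Q,\mathbf H^{(m)})-\mathbf u^T\mathbf p(\mathbf Q)\right\}\right]. \tag{7}
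$$

The algorithm of [10] starts from a point $\mathbf u_1\in[0,U]^K$. At step $n$ it observes the channels, which we assume are i.i.d. over time. It selects exact maximizers $\mathbf Q^{(m)}_n$ in (7) at the price $\mathbf u_n$, by a measurable rule, and sets

$$
\mathbf d_n=\mathbf 1-\sum_{m=1}^M\mathbf p(\mathbf Q_n^{(m)}),\qquad\mathbf u_{n+1}=\Pi(\mathbf u_n-s_n\mathbf d_n),
$$

where $\Pi$ is the projection onto $[0,U]^K$.

The bracket in (7) is a maximum of affine functions of $\mathbf u$ whose slopes have norm at most $G=M\sqrt K$. The vector $\mathbf d_n$ is the slope of one that is active at $\mathbf u_n$. Hence $\Theta$ is $G$-Lipschitz and $\|\mathbf d_n\|\le G$. Conditioning on the history $\mathcal F_n$ before the $n$-th observation also gives

$$
\mathbb E[\mathbf d_n\mid\mathcal F_n]^T(\mathbf u_n-\mathbf v)\ge\Theta(\mathbf u_n)-\Theta(\mathbf v)\quad\text{for all }\mathbf v. \tag{8}
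$$

**Theorem 4.** *In this setting, suppose that $[0,U]^K$ contains a dual optimum $\mathbf u^*$, and that the deterministic steps $s_n>0$ satisfy $\sum s_n=\infty$ and $\sum s_n^2<\infty$. Then, with probability one, $\Theta(\mathbf u_n)\to\Theta(\mathbf u^*)$ and every limit point of $(\mathbf u_n)$ is optimal. If the optimum is unique, then $\mathbf u_n\to\mathbf u^*$ with probability one.*

*Proof.* Put $a_n=\Theta(\mathbf u_n)-\Theta(\mathbf u^*)\ge0$. Since $\Pi$ is non-expansive, (8) gives

$$
\mathbb E\|\mathbf u_{n+1}-\mathbf u^*\|^2\le\mathbb E\|\mathbf u_n-\mathbf u^*\|^2-2s_n\mathbb E a_n+G^2s_n^2.
$$

Summing shows that $\mathbb E\sum s_na_n<\infty$, so $\sum s_na_n<\infty$ with probability one. Fix such a sample path. Since $|a_{n+1}-a_n|\le G^2s_n$,

$$
|a_{n+1}^2-a_n^2|\le2G^2s_na_n+G^4s_n^2.
$$

The right side is summable, so $a_n$ converges. Its limit is zero because $\sum s_na_n<\infty$ while $\sum s_n=\infty$. The remaining claims follow from the continuity of $\Theta$ and the compactness of the box. □

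# 5 Conclusion

A perturbation function is monotone, so its average over slightly larger budgets lies above it. When the function is concave and finite near the origin, the gradient of this average is an explicit multiplier whose dual value approaches the primal optimum as the cube shrinks. This proves the concave perturbation theorem by elementary calculus. Under the assumptions of Proposition 3 and Theorem 4, the application to a continuous spectrum and the convergence of the online algorithm also have short proofs.
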